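# On the Convergence and Exact Rate of Success Conditioning with Finite Samples and a Replay Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can try to improve by storing its successful episodes and fitting its policy to them by maximum likelihood. Global convergence of this scheme is known when each fit uses the exact distribution of successes. We determine when it holds for a tabular agent with finitely many samples. Suppose that round $k$ stores $m_k$ successes, each with weight $w_k$, and let $W_k$ be the accumulated weight. Under a mild regularity condition, the agent almost surely becomes optimal on every finite Markov Decision Process if and only if $W_k\to\infty$ and $\sum_k m_k/W_{k-1}=\infty$. Uniform replay therefore succeeds for every choice of batch sizes, whereas with bounded batches any polynomial preference for recent episodes can fail. We also prove that the policy converges, identify the support of its limit, and find the error up to a random constant factor. No discounting, horizon bound, uniqueness of optimal actions or added exploration is assumed. The proof treats the buffer as a flow and compares spanning-forest polynomials.

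## 1 Introduction

One of the simplest ways to solve a Reinforcement Learning problem by supervised learning is to imitate one's own successes. The agent generates episodes, discards those that fail, and fits its policy to the rest. This principle, called *success conditioning*, is Reward-Weighted Regression (Dayan and Hinton, 1997; Peters and Schaal, 2007) with a binary reward. Variants appear in self-imitation learning (Oh et al., 2018) and in the training of language models (Zelikman et al., 2022; Dong et al., 2023). This article answers two questions about it. *1)* Does it reach an optimal policy when it sees finitely many episodes per round, and how must it weight old episodes to do so? *2)* How fast does the error decay?

With unlimited samples, one round replaces $\pi(a|s)$ by $\pi(a|s)Q^\pi(s,a)/V^\pi(s)$. This exact recursion is well understood (Štrupl et al., 2022; Russo, 2026; Brun and Sun, 2026). It updates every state in every round, however unlikely that state is. A sampling agent only learns about states that its successes pass through. An action may look poor merely because the policy behind it is untrained, and it then loses the visits that would train that policy. Cycles add a second difficulty. A successful episode can contain long detours, the agent imitates these too, and a single episode can then outweigh all earlier data at a state. To our knowledge, sample-based guarantees have been limited to one-step problems, trees with generic payoffs and deterministic graphs (see section 7).

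We treat all finite environments. The agent stores $m_k$ successes with weight $w_k$ in round $k$, and $W_k=1+\sum_{j\le k}m_jw_j$. For regular schedules (definition 2), almost sure optimality on every environment is equivalent to

$$W_k\to\infty\qquad\text{and}\qquad\sum_{k\ge1}\frac{m_k}{W_{k-1}}=\infty.\tag{$\star$}$$

With one episode per round, the weights $k^\beta$ thus work exactly for $-1\le\beta\le0$, and the weights $\log^\beta(k+1)$ exactly for $\beta\le1$. Under $(\star)$ the error satisfies

$$V^*(s_0)-V^{\pi_k}(s_0)\ \sim\ \zeta\prod_{j\le k}\Big(1-(1-\rho)\frac{m_jw_j}{W_j}\Big).$$

Here $\zeta\in(0,\infty)$ is random, and $\rho$ is the largest ratio $Q^*(s,a)/V^*(s)$ below $1$ at a state reachable by optimal actions. For uniform replay with single episodes the error is of order $k^{\rho-1}$.

The main observation is that a buffer of successes is a flow from the initial state to the goal. The true dynamics can differ greatly from this flow, because conditioning on success hides transitions into bad states. We show that the hidden weight at a state is at most of the order of the weight of the episodes visiting it. This keeps values away from zero, forces exploration and makes the sampling noise summable. All results concern tabular policies.

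### 1.1 Outline

Section 2 defines the model and states the classical results that we use.

Section 3 splits the sampled recursion into an improvement step and noise.

Section 4 derives bounds on values and visitation from the structure of the buffer.

Section 5 proves the convergence criterion.

Section 6 identifies the limit policy and the rate.

Sections 7 and 8 contain related work and conclusions. Appendix A gives two examples that mark the limits of the results.

## 2 Background

### 2.1 Goal-Reaching Markov Decision Processes

A Markov Decision Process (MDP) has a set $\mathcal S$ of $d$ nonterminal states, two terminal states $g$ (success) and $f$ (failure), a finite action set $\mathcal A$, a kernel $P$ and an initial state $s_0\in\mathcal S$. Write $\bar{\mathcal S}=\mathcal S\cup\{g,f\}$.

We drop states that cannot be reached from $s_0$, and identify with $f$ the states from which $g$ cannot be reached. Every state of $\mathcal S$ then lies on a possible path from $s_0$ to $g$, so policies with full support terminate almost surely. Other policies may run forever. Finite horizons and random initial states are covered by enlarging the state space. Discounted rewards in $[0,1]$ are covered by stopping at a geometric time and declaring success with probability equal to the last reward (Toussaint and Storkey, 2006).

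Let $V^\pi(s)$ be the probability of reaching $g$ from $s$, and let $Q^\pi(s,a)=\sum_yP(y|s,a)V^\pi(y)$. A function $u\ge0$ on $\bar{\mathcal S}$ is *excessive* if $u(g)=1$ and $u(s)\ge\sum_yP(y|s,a)u(y)$ for all $s,a$. The optimal value $V^*$ is the least excessive function and satisfies $V^*(s)=\max_aQ^*(s,a)$ (Puterman, 1994, section 7.2).

The letter $x$ always denotes a pair $(s,a)$. The pair is *viable* if $P(f|x)<1$. Put

$$r(x)=\frac{Q^*(x)}{V^*(s)},\qquad\mathcal O(s)=\{a:r(s,a)=1\}.$$

We call the actions in $\mathcal O(s)$ optimal, although a policy that uses only such actions may circle forever. Let $\mathcal S^*$ be the set of states reachable from $s_0$ by optimal actions.

**Lemma 1** (Optimal paths). *From every $s\in\mathcal S$ there is a possible path to $g$ of length at most $d$ that uses only optimal actions.*

*Proof.* Let $U$ be the set of states with no such path of any length. Optimal actions lead from $U$ only to $U\cup\{f\}$, and suboptimal actions satisfy their inequalities strictly. So multiplying $V^*$ by $1-\epsilon$ on $U$ leaves it excessive for small $\epsilon>0$. Since $V^*$ is minimal and positive on $\mathcal S$, the set $U$ is empty. A shortest such path has length at most $d$. ∎

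### 2.2 Success Conditioning with a Replay Buffer

**Definition 2** (Algorithm and schedules). A *schedule* is a deterministic sequence of integers $m_k\ge1$ and weights $w_k>0$. Starting from arbitrary prior counts $N_0(x)>0$, the agent uses the policies

$$\pi_k(a|s)=\frac{N_k(s,a)}{N_k(s)},\qquad N_k(s)=\sum_aN_k(s,a).$$

In round $k\ge1$ it runs $\pi_{k-1}$ until $m_k$ episodes have succeeded, and stores them. It obtains $N_k(x)$ by adding $w_k$ to $N_{k-1}(x)$ for every use of $x$ in these episodes. A schedule is *regular* if one of the following holds:

- **(A)** The weights are bounded. The batch sizes are arbitrary.
- **(B)** The batch sizes are bounded, the weights are unbounded, and both $w_k$ and $w_k/\log^2k$ are eventually monotone.

Thus $\pi_k$ is the weighted maximum likelihood fit to the buffer and the prior counts. Increasing weights make old data, including the prior, fade. We write

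$$W_k=1+\sum_{j\le k}m_jw_j,\qquad\eta_k=\frac{m_kw_k}{W_{k-1}},\qquad\gamma_k=\frac{m_kw_k}{W_k}=\frac{\eta_k}{1+\eta_k},\qquad\tau_k=\sum_{j\le k}\gamma_j.$$

Since $1/W_k=\prod_{j\le k}(1-\gamma_j)$, we have $W_k\to\infty$ if and only if $\tau_k\to\infty$.

Let $V_k,Q_k$ be the values of $\pi_k$, let $r_k(x)=Q_k(x)/V_k(s)$, and let $G_k(s,t)$ be the expected number of visits to $t$ from $s$ under $\pi_k$. Expectation given the first $k$ rounds is $\mathbb E_k$. The letters $c,C$ denote positive finite constants that may change from line to line. They may be random, but never depend on $k$.

### 2.3 Networks and Spanning Forests

A *network* is a map $\lambda:\mathcal S\times\bar{\mathcal S}\to[0,\infty)$ whose positive edges lead from every state to a terminal state. It defines a Markov chain that moves from $s$ to $y$ with probability $\lambda(s,y)/\lambda(s)$, where $\lambda(s)=\sum_y\lambda(s,y)$. Let $V_\lambda$ be the probability that this chain reaches $g$. For $s,t\in\mathcal S$ set

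$$L_\lambda(s,t)=\mathbf 1_{s=t}\lambda(s)-\lambda(s,t),\qquad\Gamma_\lambda=L_\lambda^{-1}.$$

Then $\lambda(t)\Gamma_\lambda(s,t)$ is the expected number of visits to $t$ from $s$.

We use the matrix-forest theorem (Chaiken, 1982; Freidlin and Wentzell, 1984, chapter 6) in the following form.

- The principal minor of $L_\lambda$ on $U\subseteq\mathcal S$ is $Z^U(\lambda)=\sum_\varphi\prod_{s\in U}\lambda(s,\varphi(s))$, where $\varphi$ ranges over the maps $U\to\bar{\mathcal S}$ without cycles. We write $Z=Z^{\mathcal S}$.
- The products $Z(\lambda)V_\lambda(s)$ and $Z(\lambda)\Gamma_\lambda(s,t)$ are polynomials in $\lambda$ with nonnegative coefficients, homogeneous of degrees $d$ and $d-1$ respectively.

The policy $\pi_k$ corresponds to the network $\lambda_k(s,y)=\sum_aN_k(s,a)P(y|s,a)$. We abbreviate $\Gamma_k=\Gamma_{\lambda_k}$, so that $G_k(s,t)=\Gamma_k(s,t)N_k(t)$.

### 2.4 Martingale Convergence

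We need three classical facts (Robbins and Siegmund, 1971; Hall and Heyde, 1980, chapter 2).

- **(M1)** If $Y_k\ge0$ is adapted and $\mathbb E_{k-1}Y_k\le Y_{k-1}+\epsilon_k$ with predictable $\epsilon_k\ge0$, then $Y_k$ has a finite limit almost surely on $\{\sum\epsilon_k<\infty\}$.
- **(M2)** A series of martingale differences $D_k$ converges almost surely on $\{\sum\mathbb E_{k-1}D_k^2<\infty\}$.
- **(M3)** Adapted events occur infinitely often, almost surely on the set where their conditional probabilities have infinite sum.

## 3 The Sampled Recursion and Policy Improvement

### 3.1 The Distribution of a Stored Episode

Point 1 below is the stationary form of a known identity: fitting to the trajectories that reach their goal reweights the policy by $Q$ (Štrupl et al., 2025, section 3).

**Lemma 3** (Counts in a successful episode). *Let $x$ be viable. Let $X$ be the number of uses of $x$ in an episode of $\pi_k$ conditioned on success, and let $q_k(x)=\mathbb P(X>0)$.*

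1. *$\mathbb EX=\Gamma_k(s_0,s)N_k(x)Q_k(x)/V_k(s_0)$.*
2. *Given $X>0$, the variable $X$ is geometric on $\{1,2,\dots\}$ with mean $\mu_k(x)\le1+N_k(x)\Gamma_k(s,s)$. Hence $\mathbb EX=q_k(x)\mu_k(x)$ and $\mathbb EX^2\le2q_k(x)\mu_k(x)^2$.*
3. *Given the episode up to a use of $x$, the next state is $y$ with probability $P(y|x)V_k(y)/Q_k(x)$. The probability that the next state is $y$ or that this use is the last is at least $P(y|x)$.*

*Proof.* 1. Without conditioning, $x$ is used $G_k(s_0,s)\pi_k(a|s)=\Gamma_k(s_0,s)N_k(x)$ times on average. Each use is followed by success with probability $Q_k(x)$.

2\. Let $\theta$ be the unconditioned probability that a use of $x$ is followed by another one. By the strong Markov property, the probability of success with exactly $j\ge1$ uses is proportional to $\theta^{j-1}$. The mean of this geometric law is

$$\frac1{1-\theta}=1+\sum_{y\in\mathcal S}P(y|x)G_k(y,s)\pi_k(a|s)\le1+G_k(s,s)\pi_k(a|s).$$

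3\. The first claim is Bayes' rule. For the second, consider the complementary event, that the next state differs from $y$ and $x$ is used again. Given this event, the probability of success is again $Q_k(x)$. Conditioning on success therefore leaves its probability unchanged, and that probability is at most $1-P(y|x)$. ∎

### 3.2 Separating the Mean Update from the Noise

Define the local step sizes

$$\eta_k(s)=m_kw_k\,\Gamma_{k-1}(s_0,s)\frac{V_{k-1}(s)}{V_{k-1}(s_0)},\qquad\gamma_k(s)=\frac{\eta_k(s)}{1+\eta_k(s)}.\tag{3.1}$$

By lemma 3, the conditional mean $\bar N_k=\mathbb E_{k-1}N_k$ satisfies

$$\bar N_k(x)=N_{k-1}(x)\big(1+\eta_k(s)r_{k-1}(x)\big),\qquad\bar N_k(s)=N_{k-1}(s)\big(1+\eta_k(s)\big).$$

This also holds for pairs that are not viable, where $r_{k-1}(x)=0$.

Put $D_k(x)=N_k(x)/\bar N_k(x)-1$ and $\Pi_k(x)=\prod_{j\le k}(1+D_j(x))$, and define $D_k(s)$ and $\Pi_k(s)$ in the same way. The $D_k$ are martingale differences larger than $-1$, and $D_k(s)$ is a convex combination of the $D_k(s,a)$. Iterating gives

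$$\pi_k(a|s)=\pi_0(a|s)\,\frac{\Pi_k(x)}{\Pi_k(s)}\,\prod_{j\le k}\Big(1+\gamma_j(s)\big(r_{j-1}(x)-1\big)\Big).\tag{3.2}$$

**Lemma 4** (Improvement up to noise). *For every $t\in\mathcal S$,*

$$\mathbb E_{k-1}V_k(t)\ge V_{k-1}(t)-C\sum_x\mathbb E_{k-1}D_k(x)^2.$$

*Proof.* Let $F(N)$ be the value at $t$ of the policy with counts $N$. At each state, the policy $\bar\pi$ with counts $\bar N_k$ is a mixture of $\pi_{k-1}$ and $\pi_{k-1}r_{k-1}$. Jensen's inequality gives $\sum_a\bar\pi(a|s)Q_{k-1}(s,a)\ge V_{k-1}(s)$. Since $\bar\pi$ terminates almost surely, iterating this inequality yields $F(\bar N_k)\ge V_{k-1}(t)$.

By the forest theorem, $F\in[0,1]$ is a ratio of two polynomials in $N$ of degree $d$ with nonnegative coefficients. In the variables $\log N(x)$, a derivative of order $j$ of such a polynomial lies between $0$ and $d^j$ times the polynomial. So the first two derivatives of $F$ in these variables are uniformly bounded. If $v$ denotes the gradient at $\bar N_k$, then

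$$F(N_k)\ge F(\bar N_k)+\sum_xv(x)D_k(x)-C\sum_xD_k(x)^2.$$

For $\max_x|D_k(x)|\le1/2$ this is Taylor's theorem. Otherwise it follows from the boundedness of $F$ and $v$. The linear term has conditional mean zero. ∎

## 4 Stability Properties of the Replay Buffer

### 4.1 Networks That Are Close to a Sum of Paths

The next lemma is deterministic. Its constants do not depend on the lengths of the paths, which is what allows arbitrary cycles.

**Lemma 5** (Stability of flows). *Take finitely many paths from $s_0$ to $g$, with positive weights of sum $\Omega$. Let $b(s,y)$ be their weighted number of steps from $s$ to $y$. Let $h(s)$ be the total weight of the paths that visit $s$, and assume $h>0$ on $\mathcal S$. Suppose that, for some $R\ge1$, a network $\lambda$ satisfies*

$$b(s,y)/R\le\lambda(s,y)\le R\big(b(s,y)+h(s)\big)\qquad\text{for all }s,y.$$

*Then $\Gamma_b(s_0,s)=1/\Omega$. Moreover, with $K=2d\,(1+2d(d+2))^dR^{2d}$,*

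$$V_\lambda(s)\ge\frac1K,\qquad\Gamma_\lambda(s_0,s)\ge\frac1{K\Omega},\qquad\Gamma_\lambda(s,s)\le\frac K{h(s)}.$$

*Proof.* *The network $b$:* Outflow minus inflow equals $\Omega$ at $s_0$ and zero at the other states of $\mathcal S$. These numbers are the column sums of $L_b$, so $\Gamma_b(s_0,\cdot)=1/\Omega$. Also $V_b=1$, since $b$ has no edge to $f$.

Fix $t$ and let $u=\Gamma_b(\cdot,t)$, extended by zero to $g$ and $f$. Then

$$u(t)=u^\top L_bu=\frac12\sum_{s,y}b(s,y)\big(u(s)-u(y)\big)^2+\frac12\sum_{s,y}b(s,y)\big(u(s)^2-u(y)^2\big).$$

The second sum telescopes along each path and equals $\Omega u(s_0)^2\ge0$. A path that visits $t$ contains the edges of a simple path from $t$ to $g$, of which there are at most $d$. By Cauchy–Schwarz the first sum is therefore at least $h(t)u(t)^2/d$. Hence

$$\Gamma_b(t,t)\le2d/h(t).\tag{4.1}$$

*Bounding the minors:* Let $t\in U\subseteq\mathcal S$. By Cramer's rule, $b(t)Z^{U\setminus\{t\}}(b)/Z^U(b)$ is the expected number of visits to $t$ from $t$ before leaving $U$. This is at most $b(t)\Gamma_b(t,t)$, so (4.1) gives

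$$h(t)Z^{U\setminus\{t\}}(b)\le2d\,Z^U(b).\tag{4.2}$$

Insert the upper bound on $\lambda$ into $Z^U$, and expand each product according to the set $J$ of states that contribute a factor $h$. A map without cycles restricts to such a map on $U\setminus J$, and has at most $(d+2)^{|J|}$ possible restrictions to $J$. Applying (4.2) to the elements of $J$ one at a time, we get

$$Z^U(\lambda)\le R^d\sum_{J\subseteq U}(d+2)^{|J|}\Big(\prod_{t\in J}h(t)\Big)Z^{U\setminus J}(b)\le R^d\big(1+2d(d+2)\big)^dZ^U(b).\tag{4.3}$$

*Comparing the networks:* Each of the polynomials $Z$, $ZV$ and $Z\Gamma$ is, at $\lambda$, at least $R^{-d}$ times its value at $b$. Together with (4.3) for $U=\mathcal S$, this gives the two lower bounds. The upper bound follows from $\Gamma_\lambda(s,s)=Z^{\mathcal S\setminus\{s\}}(\lambda)/Z(\lambda)$, (4.3) and (4.1). ∎

### 4.2 Comparing the Buffer with the True Dynamics

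**Lemma 6** (Weighted counting). *Let $\xi_i\in\{0,1\}$ be adapted, with conditional means $p_i$. Let $\omega_i\ge0$ be predictable, and put $\bar\omega_n=\max(2,\omega_1,\dots,\omega_n)$. Almost surely there is a $C$ such that, for all $n$,*

$$\sum_{i\le n}\omega_i\xi_i\ge\frac12\sum_{i\le n}\omega_ip_i-C\bar\omega_n\log\bar\omega_n.$$

*Proof.* For $t\in[0,1]$, the conditional mean of $e^{-t\xi_i}$ is $1-p_i(1-e^{-t})\le e^{-tp_i/2}$. For an integer $l\ge1$ let

$$S^l_n=2^{-l}\sum_{i\le n}\mathbf 1_{\omega_i\le2^l}\,\omega_i\,(p_i/2-\xi_i).$$

Then $\exp S_n^l$ is a supermartingale, so $\mathbb P(\sup_nS^l_n>z)\le e^{-z}$. By Borel–Cantelli, almost surely $\sup_nS_n^l\le Cl$ for all $l$. Choose $l=\lceil\log_2\bar\omega_n\rceil$. ∎

For the analysis only, we add to the buffer finitely many possible successful episodes of weight $1$. We choose them so that together they contain every transition $(x,y)$ with $y\ne f$ and $P(y|x)>0$.

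In this enlarged buffer after round $k$, let $T_k(x,y)$ be the weighted number of transitions $(x,y)$. Let $M_k(x)$ be the total weight of the episodes that contain $x$. For viable $x$ we have $1\le M_k(x)\le CN_k(x)$ and $T_k(x,y)\le CN_k(x)P(y|x)$. Define

$$R_k(x)=\max_{y\in\bar{\mathcal S}}\frac{N_k(x)P(y|x)}{T_k(x,y)+M_k(x)},\qquad\Lambda_k(x)=1+\sum_{j\le k}m_jw_jq_{j-1}(x).$$

Finally, let $\bar w_k=\max(2,w_1,\dots,w_k)$ and $\ell_k=\bar w_k\log\bar w_k$.

**Lemma 7** (Bounds for arbitrary schedules). *Almost surely the following hold for all $k$, all $s$ and all viable $x$.*

1. *$R_k(x)\le C\big(1+\ell_k/M_k(x)\big)$ and $\Lambda_k(x)\le2M_k(x)+C\ell_k$.*
2. *With $K_k=C\big(1+\max_xR_k(x)\big)^{6d}$,*

$$V_k(s)\ge\frac1{K_k},\quad\Gamma_k(s_0,s)\ge\frac1{K_kW_k},\quad\mu_k(x)\le K_k\frac{N_k(x)}{M_k(x)},\quad q_k(x)\ge\frac{M_k(x)}{K_kW_k}.$$

*Proof.* 1. Fix $y$ and list the uses of $x$ in the stored episodes in chronological order. If the list is finite, pad it with terms of weight zero. Let $\omega_i$ be the weight of the $i$-th use. Let $\xi_i$ indicate that this use is followed by $y$ or is the last use of $x$ in its episode.

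The stored history up to the $i$-th use determines $\omega_i$ and $\xi_1,\dots,\xi_{i-1}$. Given this history, $\xi_i=1$ has probability at least $P(y|x)$, by lemma 3 point 3. At the end of round $k$,

$$\sum_i\omega_i=N_k(x)-N_0(x),\qquad\sum_i\omega_i\xi_i\le T_k(x,y)+M_k(x).$$

Lemma 6 gives the first bound. For the second, apply lemma 6 to the list of stored episodes, with $\xi_i$ indicating that the episode contains $x$.

2\. Let $b_k(s,y)=\sum_aT_k((s,a),y)$ be the network of the enlarged buffer. It has $W_k\le\Omega\le CW_k$, and $h(s)\ge M_k(x)\ge1$ for every viable $x$ at $s$. Pairs that are not viable keep their prior counts. Lemma 5 therefore applies to $\lambda_k$ with $R=C(1+\max_xR_k(x))$.

Let $K$ be the constant of that lemma. The first two bounds follow at once. By lemma 3 point 2,

$$\frac{\mu_k(x)}{N_k(x)}\le\frac1{N_k(x)}+\Gamma_k(s,s)\le\frac{CK}{M_k(x)}.$$

Since $x$ is viable, $Q_k(x)\ge c/K$. Lemma 3 point 1 now gives $q_k(x)\mu_k(x)\ge cN_k(x)/(K^2W_k)$, and so $q_k(x)\ge cM_k(x)/(K^3W_k)$. ∎

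### 4.3 Bounds That Are Uniform in the Number of Rounds

**Lemma 8** (Persistent exploration). *Let the schedule be regular and satisfy $(\star)$. Almost surely, for all $s$ and all viable $x$:*

1. *$\sup_kK_k<\infty$ and $M_k(x)\ge c\Lambda_k(x)$.*
2. *$\Lambda_k(x)\ge e^{c\tau_k}$ and $\ell_k=o(\Lambda_k(x)^{1/2})$.*
3. *$c\gamma_k\le\gamma_k(s)\le C\gamma_k$.*

*Proof.* We omit the argument $x$. Lemma 7 gives

$$\Lambda_k-\Lambda_{k-1}=m_kw_kq_{k-1}\ge\gamma_kM_{k-1}/K_{k-1}.\tag{4.4}$$

1\. In case (A) the sequence $\ell_k$ is bounded and $M_k\ge1$, so the claim follows from lemma 7 point 1.

Consider case (B). If $w_k/\log^2k$ were eventually nondecreasing, we would have $W_k\ge ck\log^2k$, contrary to $(\star)$. So it is eventually nonincreasing, while $w_k$ is eventually nondecreasing. For large $k$ this implies

$$w_k\le C\log^2k,\qquad1-\frac3{k\log k}\le\frac{w_{k-1}}{w_k}\le1,\qquad W_k\le Ckw_k,\qquad\gamma_k\ge\frac ck.$$

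*A first bound on $K_k$:* The ratio $R_k$ changes only in rounds whose stored episodes contain $x$. In such a round $M_k\ge w_k\ge c\bar w_k$. By lemma 7, $R_k\le C\log\bar w_k$ for all $k$. Hence $K_k=O((\log\log k)^{6d})$.

*Pairs stored infinitely often:* Let $z_k=M_k/w_k$ and $z_k'=M_{k-1}/w_k$. Given the past, $z_k-z_k'$ is binomial with parameters $m_k$ and $q_{k-1}$. For all large $k$,

$$q_{k-1}\ge\frac{z'_k}{CkK_{k-1}}\ge\frac{8z_k'}{k\log k}.$$

It follows that, for all large $k$,

$$\mathbb E_{k-1}e^{-z_k}\le e^{-z_k'-q_{k-1}/2}\le\exp\Big(-z_{k-1}\Big(1-\frac3{k\log k}\Big)\Big(1+\frac4{k\log k}\Big)\Big)\le e^{-z_{k-1}}.$$

By (M1), $z_k$ converges in $[0,\infty]$. If the limit is finite, the integer $z_k-z'_k$ tends to zero, and $x$ is stored only finitely often.

Suppose that $x$ is stored infinitely often. Then $M_k/w_k\to\infty$, so lemma 7 gives $\Lambda_k\le CM_k\log\bar w_k$. By (4.4), eventually

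$$\Lambda_k\ge\Big(1+\frac1{k\sqrt{\log k}}\Big)\Lambda_{k-1}.$$

Thus $\log\Lambda_k\ge\sqrt{\log k}$ for large $k$, and $\ell_k=o(\Lambda_k)$. Lemma 7 point 1 now shows that $M_k\ge c\Lambda_k$ and that $R_k$ is bounded.

*All viable pairs are stored infinitely often:* For a pair stored finitely often, $R_k$ is eventually constant. So every $R_k(x)$ is bounded, and $\sup_kK_k<\infty$. Consequently

$$\sum_km_kq_{k-1}\ge c\sum_km_k/W_{k-1}=\infty.$$

By (M3), every viable pair is stored infinitely often. This proves point 1.

2\. By point 1 and (4.4), $\Lambda_k\ge(1+c\gamma_k)\Lambda_{k-1}$. Since $\gamma_k<1$, the first claim follows. In case (A), $\ell_k$ is bounded and $\Lambda_k\to\infty$. In case (B), $\ell_k=O(\log^3k)$ and $\Lambda_k\ge k^c$.

3\. By (3.1) and the lower bound on the values, it suffices to show $c\le W_k\Gamma_k(s_0,s)\le C$. The lower bound is in lemma 7.

For the upper bound, let $y\ne f$ and $P(y|x)>0$. By lemma 3 point 3, each stored use of $x$ is followed by $y$ with conditional probability at least $c$. Lemma 6 gives $T_k(x,y)\ge cN_k(x)-C\ell_k$. Since $\ell_k=o(N_k(x))$ and $T_k(x,y)\ge1$, we obtain $T_k(x,y)\ge cN_k(x)$.

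Let $\lambda'_k$ be $\lambda_k$ with the edges to $f$ deleted. Then $cb_k\le\lambda'_k\le Cb_k$, so the forest theorem gives $\Gamma_{\lambda_k'}\le C\Gamma_{b_k}$. The matrix $L_{\lambda_k}-L_{\lambda'_k}$ is diagonal and nonnegative, and therefore

$$\Gamma_{\lambda'_k}-\Gamma_k=\Gamma_{\lambda'_k}\big(L_{\lambda_k}-L_{\lambda'_k}\big)\Gamma_k\ge0$$

entrywise. Hence $\Gamma_k(s_0,s)\le C\Gamma_{b_k}(s_0,s)\le C/W_k$. ∎

## 5 Convergence to Optimal Values as the Number of Rounds Approaches Infinity

### 5.1 Preliminary Lemma

Assume $\tau_k\to\infty$. We say that a sequence converges *fast* if its distance to its limit is $O(e^{-c\tau_k})$ for some, possibly random, $c>0$. Since $\gamma_k<1$, comparison with integrals gives, for every $c>0$,

$$\sum_{j>k}\gamma_je^{-c\tau_{j-1}}=O(e^{-c\tau_k}),\qquad\sum_{j\le k}\gamma_je^{c\tau_j}=O(e^{c\tau_k}).\tag{5.1}$$

**Lemma 9** (Summability of the noise). *Let the schedule be regular and satisfy $(\star)$. Almost surely $\sum_ke^{c\tau_k}\mathbb E_{k-1}D_k(x)^2<\infty$ for some $c>0$ and all $x$. Moreover, all products $\Pi_k(x)$ and $\Pi_k(s)$ converge fast to limits in $(0,\infty)$.*

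*Proof.* If $x$ is not viable, then $D_k(x)=0$. Otherwise put $\Delta_k=\Lambda_k-\Lambda_{k-1}$. The stored episodes of a round are conditionally independent, so lemma 3 gives

$$\mathbb E_{k-1}D_k^2\le\frac{2m_kw_k^2q_{k-1}\mu_{k-1}^2}{(N_{k-1}+m_kw_kq_{k-1}\mu_{k-1})^2}=\frac{2w_k\Delta_k}{(N_{k-1}/\mu_{k-1}+\Delta_k)^2}.$$

By lemmas 7 and 8, $N_{k-1}/\mu_{k-1}\ge c\Lambda_{k-1}$ and $w_k\le C\Lambda_k^{1/2}$. Therefore

$$\sum_k\Lambda_k^{1/4}\,\mathbb E_{k-1}D_k^2\le C\sum_k\frac{\Delta_k}{\Lambda_k^{5/4}}\le C\int_1^\infty z^{-5/4}\,dz<\infty.$$

The first claim follows from $\Lambda_k\ge e^{c\tau_k}$. By convexity it also holds for $D_k(s)$.

Apply (M2) and (M1) for every rational $c'>0$. Almost surely, for some such $c'$, both $\sum e^{c'\tau_k}D_k$ and $\sum e^{2c'\tau_k}D_k^2$ converge. By Abel summation, $\sum D_k$ and $\sum D_k^2$ converge fast. Since $D_k>-1$ and $D_k\to0$, so does $\sum\log(1+D_k)$. ∎

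### 5.2 The Main Theorem

**Theorem 10** (Criterion for almost sure optimality). *For a regular schedule the following are equivalent.*

1. *For every finite MDP and all positive prior counts, $V_k(s_0)\to V^*(s_0)$ almost surely.*
2. *$W_k\to\infty$ and $\sum_km_k/W_{k-1}=\infty$.*

*In that case $V_k(s)\to V^*(s)$ almost surely for every $s\in\mathcal S$. The implication from 1 to 2 holds for all schedules.*

*Proof.* *Sufficiency:* By lemmas 4 and 9, (M1) applies to $1-V_k(s)$. So $V_k$ converges to a function $V_\infty\le V^*$, which is positive on $\mathcal S$ by lemmas 7 and 8. Hence each $r_k(x)$ has a limit $r_\infty(x)$.

Suppose that $r_\infty(x)>1$. By lemma 8 point 3, the factors of the last product in (3.2) are eventually at least $1+c\gamma_j$. Since $\sum\gamma_j=\infty$ and $\Pi_k(x)/\Pi_k(s)$ has a positive limit, $\pi_k(a|s)\to\infty$. This is impossible.

Thus $r_\infty\le1$ everywhere, which says that $V_\infty$ is excessive. Minimality of $V^*$ gives $V_\infty=V^*$.

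*Necessity:* Take a one-step problem with two actions, success probabilities $1$ and $1/2$, and unit prior counts. If $W_k$ is bounded, the worse action always has probability at least $1/(1+\sup_kW_k)$.

Suppose instead that $\sum m_k/W_{k-1}<\infty$, which forces $W_k\to\infty$. As long as only the worse action has been stored, the counts before round $k$ are $1$ and $W_{k-1}$. The probability that the better action is never stored is therefore

$$\prod_k\big(1+2/W_{k-1}\big)^{-m_k}\ge\exp\Big(-2\sum_km_k/W_{k-1}\Big)>0.$$

On this event $V_k(s_0)\to1/2$. ∎

For bounded weights the second condition in $(\star)$ follows from the first, since $m_k/W_{k-1}\ge\gamma_k/w_k$. Uniform replay thus works with any batch sizes. In contrast, $m_k=1$ and $w_k=k^\beta$ with $\beta>0$ can fail, although the step sizes $\gamma_k\sim(1+\beta)/k$ satisfy the Robbins–Monro conditions.

## 6 The Limit Policy and the Exact Rate of Convergence

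Convergence of the values leaves open whether the policy converges. It also leaves open whether the agent drifts towards ever longer detours made of optimal actions. We now settle both points. For $z\in[0,1]$ put

$$\varepsilon_k(z)=\prod_{j\le k}\big(1-(1-z)\gamma_j\big),\qquad\rho=\max\{r(s,a):s\in\mathcal S^*,\ a\notin\mathcal O(s)\}.$$

If the set defining $\rho$ is empty, every policy with full support is optimal from $s_0$. Statements involving $\rho$ exclude this case.

**Theorem 11** (Limit policy and rate). *Let the schedule be regular and satisfy $(\star)$. Almost surely:*

1. *The policies $\pi_k$ converge to a policy $\pi_\infty$ whose support at each $s$ is exactly $\mathcal O(s)$. It has finite expected episode length, and $V^{\pi_\infty}=V^*$.*
2. *For $s\in\mathcal S^*$ and every $a$, the ratio $\pi_k(a|s)/\varepsilon_k(r(s,a))$ has a limit in $(0,\infty)$.*
3. *The ratio $\big(V^*(s_0)-V_k(s_0)\big)/\varepsilon_k(\rho)$ has a limit in $(0,\infty)$.*

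*Proof.* 1. By theorem 10, $r_k(x)\to r(x)$. For viable $x$ these numbers are bounded away from zero, and for other pairs they all vanish. So replacing $r_{j-1}(x)$ by $r(x)$ changes the logarithm of the $j$-th factor in (3.2) by $O(\gamma_j|r_{j-1}(x)-r(x)|)$. We may therefore write

$$\pi_k(a|s)=\zeta_k(x)\prod_{j\le k}\big(1-(1-r(x))\gamma_j(s)\big),\tag{6.1}$$

where $\log\zeta_k(x)=o(\tau_k)$. Optimal actions thus have probability $e^{-o(\tau_k)}$. By lemma 8 point 3, suboptimal actions have probability $O(e^{-c\tau_k})$.

*Bounding the error:* By lemma 1, from any state $\pi_k$ terminates within $d$ steps with probability at least $e^{-o(\tau_k)}$. Hence $G_k\le e^{o(\tau_k)}$ entrywise. The identity

$$V^*(t)-V_k(t)=\sum_sG_k(t,s)\sum_{a\notin\mathcal O(s)}\pi_k(a|s)\big(V^*(s)-Q^*(s,a)\big)$$

then shows that $V_k$ converges fast. So does $r_k$.

*Convergence of the policy:* By (5.1), the series of replacement errors above converges fast. Together with lemma 9, this shows that $\zeta_k(x)$ converges fast to a limit in $(0,\infty)$. By (6.1), $\pi_k$ converges fast to a policy $\pi_\infty$ with supports $\mathcal O(s)$.

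By lemma 1, $\pi_\infty$ can reach $g$ from every state, so its matrix $G_\infty$ of expected visits is finite. Visits and values are smooth functions of the policy near $\pi_\infty$. Hence $G_k\to G_\infty$ fast, and $V^{\pi_\infty}=\lim V_k=V^*$.

2\. Fix $s\in\mathcal S^*$. The sequence $\nu_k=G_k(s_0,s)V_k(s)/V_k(s_0)$ converges fast to a positive limit. By section 3.2,

$$N_k(s)=\big(N_{k-1}(s)+m_kw_k\nu_{k-1}\big)\big(1+D_k(s)\big).$$

So $u_k=N_k(s)/(W_k\Pi_k(s))$ satisfies

$$u_k=(1-\gamma_k)u_{k-1}+\gamma_k\,\nu_{k-1}/\Pi_{k-1}(s).$$

Let $u_\infty=\lim\nu_k/\Pi_k(s)>0$. For some $c\in(0,1)$, unrolling this recursion and using (5.1) gives

$$|u_k-u_\infty|\le Ce^{-\tau_k}\Big(1+\sum_{j\le k}\gamma_je^{(1-c)\tau_j}\Big)=O(e^{-c\tau_k}).$$

Therefore $\eta_{k+1}(s)/\eta_{k+1}=\nu_kW_k/N_k(s)$ converges fast to $1$.

The $j$-th factor in (6.1) is $(1+r(x)\eta)/(1+\eta)$ at $\eta=\eta_j(s)$. The derivative of its logarithm with respect to $\log\eta$ has modulus at most $\eta/(1+\eta)$. Replacing $\eta_j(s)$ by $\eta_j$ thus changes that logarithm by $O(\gamma_je^{-c\tau_{j-1}})$, which is summable. After this replacement the product equals $\varepsilon_k(r(x))$.

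3\. Let $G^\circ_k$ count the expected visits under $\pi_k$ when the episode is stopped at its first suboptimal action. Then $G_k^\circ\to G_\infty$. The entry $G_k^\circ(s_0,s)$ vanishes for $s\notin\mathcal S^*$, and its limit is positive for $s\in\mathcal S^*$.

For optimal $a$ we have $V^*(s)-Q_k(s,a)=\sum_yP(y|s,a)(V^*(y)-V_k(y))$. Inserting this into $V^*(s)-V_k(s)=\sum_a\pi_k(a|s)(V^*(s)-Q_k(s,a))$ and solving the linear system gives

$$V^*(s_0)-V_k(s_0)=\sum_{s\in\mathcal S^*}G_k^\circ(s_0,s)\sum_{a\notin\mathcal O(s)}\pi_k(a|s)\big(V^*(s)-Q_k(s,a)\big).$$

Each difference on the right has a positive limit. For $z<\rho$,

$$\varepsilon_k(z)/\varepsilon_k(\rho)\le\prod_{j\le k}\big(1-(\rho-z)\gamma_j\big)\to0.$$

Point 2 completes the proof. ∎

**Corollary 12** (Uniform replay has the best exponent). *Almost surely:*

1. *If $m_k=w_k=1$, then $k^{1-\rho}(V^*(s_0)-V_k(s_0))$ has a limit in $(0,\infty)$. The sum of the value gaps over the first $n$ episodes, failures included, is asymptotic to a positive multiple of $n^\rho$ if $\rho>0$, and of $\log n$ if $\rho=0$.*
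2. *For any regular schedule satisfying $(\star)$, let $n_k=m_1+\dots+m_k$. Then $V^*(s_0)-V_k(s_0)\ge c\,(n_k\log^2n_k)^{\rho-1}$ for large $k$.*

*Proof.* 1. Here $\gamma_k=1/(k+1)$, so $\varepsilon_k(\rho)\sim ck^{\rho-1}$. By the strong law for bounded martingale differences, the fraction of successful episodes tends to $V^*(s_0)>0$. Now sum the estimate of theorem 11.

2\. Concavity gives $1-(1-\rho)\gamma\ge(1-\gamma)^{1-\rho}$, so $\varepsilon_k(\rho)\ge W_k^{\rho-1}$. As shown in the proof of lemma 8, $w_k=O(\log^2k)$. Hence $W_k=O(n_k\log^2n_k)$. ∎

## 7 Related Work

We first discuss the exact recursion, then sample-based results, and finally the origin of the tools.

### 7.1 Reward-Weighted Regression and Success Conditioning

Monotonic improvement under reward weighting goes back to Dayan and Hinton (1997) and Peters and Schaal (2007). The first paragraph of the proof of lemma 4 is a standard version of that property.

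**Štrupl et al. (2022)** prove that exact Reward-Weighted Regression reaches a global optimum in discounted MDPs with positive rewards, at a linear rate in the finite case.

**Štrupl et al. (2025)** identify training on segments that achieve their command with Reward-Weighted Regression. This is the identity behind lemma 3 point 1. Their analysis assumes unlimited samples and has no replay buffer.

**Russo (2026) and Brun and Sun (2026)** study success conditioning as a method of policy optimization. The former characterizes it as a policy improvement step, and the latter study its convergence and rates. To our knowledge, their guarantees do not cover the process driven by finitely many stored episodes.

### 7.2 Urn Models and Reinforced Walks

In a one-step problem with unit weights, our process is a classical urn, which selects the best action (Durham et al., 1998; Beggs, 2005). There the exponent $\rho$ can be read off from the embedding of Athreya and Karlin (1968).

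**Laslier and Walliser (2005)** prove convergence of cumulative proportional reinforcement on finite game trees with generic payoffs.

**Figueiredo and Garetto (2016)** show that reinforced walks find shortest paths in a graph when the reward decreases with path length.

Theorems 10 and 11 allow stochastic transitions, cycles without cost, ties, arbitrary batch sizes and varying weights.

**Lamberton et al. (2004)** show that the two-armed linear reward–inaction algorithm can lock onto the wrong arm under Robbins–Monro step sizes, and give conditions that prevent this. The same effect occurs in time-dependent Pólya urns (Pemantle, 1990; Sidorova, 2018), where the series $\sum1/W_k$ governs whether a colour can stop being drawn. It also underlies the committal rate of Mei et al. (2021). The necessity part of theorem 10 is this known argument. What is new is that, for regular schedules, it is the only obstruction in any finite MDP besides bounded total weight.

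### 7.3 Forests and Capacities

Using forest formulas to compare Markov chains follows Freidlin and Wentzell (1984). Inequality (4.1) is a form of the known fact that symmetrizing a chain does not increase capacities (Gaudillière and Landim, 2014). Our use of these tools rests on lemma 3 point 3, which bounds the transitions hidden by conditioning, and on lemma 5, which shows that a perturbation of that size is harmless.

## 8 Conclusion

For tabular policies and regular schedules, we have characterized when imitating one's own sampled successes is almost surely optimal on every finite MDP. Keeping all successes with equal weight is always enough. The policy then converges, retains every optimal action, and has finite expected episode length in the limit. The order of the error depends on the environment only through $\rho$, and no regular schedule that is always optimal has a better exponent than uniform replay with single episodes.

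The results are asymptotic, and the initial phase can be very long (example 13). Some regularity is needed for the criterion (example 14), and we do not characterize irregular schedules. Function approximation is not treated.

## References

K. B. Athreya and S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Annals of Mathematical Statistics*, 39, 1968.

A. W. Beggs. On the convergence of reinforcement learning. *Journal of Economic Theory*, 122, 2005.

M. Brun and X. A. Sun. On the convergence of success conditioning for policy optimization. arXiv:2610.03642, 2026.

S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM Journal on Algebraic and Discrete Methods*, 3, 1982.

P. Dayan and G. E. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 9, 1997.

H. Dong et al. RAFT: Reward ranked finetuning for generative foundation model alignment. *Transactions on Machine Learning Research*, 2023.

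S. D. Durham, N. Flournoy, and W. Li. A sequential design for maximizing the probability of a favourable response. *Canadian Journal of Statistics*, 26, 1998.

D. R. Figueiredo and M. Garetto. On the emergence of shortest paths by reinforced random walks. arXiv:1605.02619, 2016.

M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

A. Gaudillière and C. Landim. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probability Theory and Related Fields*, 158, 2014.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

D. Lamberton, G. Pagès, and P. Tarrès. When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability*, 14, 2004.

J.-F. Laslier and B. Walliser. A reinforcement learning process in extensive form games. *International Journal of Game Theory*, 33, 2005.

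J. Mei, B. Dai, C. Xiao, C. Szepesvári, and D. Schuurmans. Understanding the effect of stochasticity in policy optimization. *NeurIPS*, 2021.

J. Oh, Y. Guo, S. Singh, and H. Lee. Self-imitation learning. *ICML*, 2018.

R. Pemantle. A time-dependent version of Pólya's urn. *Journal of Theoretical Probability*, 3, 1990.

J. Peters and S. Schaal. Reinforcement learning by reward-weighted regression for operational space control. *ICML*, 2007.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv preprint, 2026.

N. Sidorova. Time-dependent Pólya urn. arXiv preprint, 2018.

M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava, and J. Schmidhuber. Reward-weighted regression converges to a global optimum. *AAAI*, 2022.

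M. Štrupl, O. Szehr, F. Faccio, D. R. Ashley, R. K. Srivastava, and J. Schmidhuber. On the convergence and stability of upside-down reinforcement learning, goal-conditioned supervised learning, and online decision transformers. arXiv:2502.05672, 2025.

M. Toussaint and A. Storkey. Probabilistic inference for solving discrete and continuous state Markov decision processes. *ICML*, 2006.

E. Zelikman, Y. Wu, J. Mu, and N. D. Goodman. STaR: Bootstrapping reasoning with reasoning. *NeurIPS*, 2022.

## Appendix A. Examples

**Example 13** (A doubly exponential initial phase). At $s_0$, one action ends the episode and succeeds with probability $1/2$. The other enters a corridor of $H\ge2$ states. In each corridor state one action advances and the other fails, and the end of the corridor is $g$. Thus $V^*(s_0)=1$. Take unit prior counts and $m_k=w_k=1$.

If none of the first $k-1$ stored episodes used the corridor, the $k$-th does so with probability

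$$\frac{2^{-H}}{2^{-H}+k/2}\le\frac{2^{1-H}}k.$$

By a union bound, with probability at least $1/2$ we have $V_k(s_0)\le1/2$ for all $k\le\exp(2^{H-2}-1)$.

The exact recursion solves the corridor in one iteration. After $j$ iterations its odds of entering the corridor are $2^{j-H}$, so it reaches the value $3/4$ after $H$ iterations. Finite-time bounds for the exact recursion therefore do not carry over to the sampled one.

**Example 14** (Regularity cannot be omitted). Use the one-step problem from the proof of theorem 10, with $m_k=1$. For $j\ge1$, let the $j$-th block of the schedule consist of one heavy episode of weight $2^j$, followed by $2^j$ light episodes of weight $4^{-j}$. During block $j$ we have $W_k\le2^{j+1}$. Each block thus adds at least $1/2$ to the series in $(\star)$, and $(\star)$ holds.

The light episodes have total weight $1$. Suppose that all heavy episodes before the $j$-th used the worse action. Then the better action has count at most $2$, and the worse action has count at least $2^j-1$. Hence all heavy episodes use the worse action with probability at least

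$$\prod_{j\ge1}\Big(1+\frac4{2^j-1}\Big)^{-1}>0.$$

On this event $V_k(s_0)\to1/2<V^*(s_0)$.
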